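# Exact Approximation Thresholds for Learning the Bins and Points of a Scoring System

Claude

*Autonomous unpublished manuscript*

## Abstract

A scoring system cuts each of $p$ variables into bins and adds up one weight per variable. Fully Corrective Binning learns the bins and the weights together, with a guarantee in terms of the norm of a competing model. We ask how well a polynomial-time algorithm can fit a training sample, in the worst case, when the competitor is itself a small scoring system.

For a convex $\beta$-smooth loss, we give an efficient method with $K$ cuts whose excess risk over every model of fused norm $V$ is at most $(1+o(1))\beta pV^2/(24K^2)$ as $K/p\to\infty$. For the squared and logistic losses and every fixed $p\ge3$, improving the constant is NP-hard. This holds even against monotone competitors that have fewer than $K$ cuts by any fixed factor. For classification with $p\ge2$, the least number of points of an integer system without training errors can be approximated within a factor $p-1$. For every fixed $p\ge3$, any smaller factor is NP-hard.

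## 1 Introduction

A scoring system is a prediction rule that can be evaluated by hand. Each measurement falls into a bin, each bin is worth some points, and the points are summed. The DiaRem score for diabetes remission [22], for example, has four variables, eight cuts and a range of 22 points. Such a table is useful only as long as it stays small.

Sokolovska, Chevaleyre and Zucker [20] proposed to learn the cuts and the weights jointly, by Fully Corrective Binning (FCB). After $T$ iterations, their bound on the excess risk over a model $\hat\theta$ is $2\beta(\|\hat\theta\|_1+\|\hat\theta\|_{fused})^2/T$. This bound gives no credit for $\hat\theta$ having few cuts. Yet the reason for learning the cuts is the belief that a small accurate table exists. If one does, how close to it can an efficient algorithm come?

We answer this question for continuous and for discrete weights, the two settings of [20]. Table 1 gives the answers for data that an integer scoring system fits perfectly.

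| Task | $p=2$ | fixed $p\ge3$ |
|---|---|---|
| Regression: mean squared error attainable with $rV$ cuts and real weights, for fixed $r\ge1$ | $0$ | $p/(12r^2)$ |
| Classification: points needed to make no error | $V$ | $(p-1)V$ |

Table 1: The best worst-case guarantees in polynomial time, assuming P ≠ NP, when an integer system with $V$ points fits the sample exactly. The entries for $p\ge3$ are sharp up to a factor $1\pm\varepsilon$, for every $\varepsilon>0$.

The quantity $p/(12r^2)$ is the error made by rounding each of $p$ functions to a randomly shifted grid of width $1/r$. From three variables on, therefore, the existence of a smaller perfect model does not improve the worst-case guarantee at all. We also show that the splitting phase of FCB reaches the optimal guarantee with at most ten times as many cuts.

All results concern the empirical risk and algorithms whose output is a scoring system. In the lower bounds, $p$ and $r$ are constants and $V$ grows with the input.

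Section 2 reviews earlier work. Section 3 gives the algorithms, and Section 4 proves the matching lower bounds. The reduction for the logistic loss is in the Appendix.

## 2 Related Work

Integer scores on given features are learned by integer programming [23] or by rounding [5, 15]. Exact optimization is NP-hard; see [6] for a recent version. Cuts can be learned with the weights by a total variation penalty [1], by boosting [9], or by FCB, whose analysis builds on [18]. For one variable, dynamic programming finds the optimal cuts [3].

Greedy methods beat the rate $1/T$ on compact dictionaries, as shown by Siegel and Xu [19] for least squares and by Li and Zhang [13] for convex objectives. Proposition 4 below is an explicit version of these results for FCB. It is also classical that a linear function cannot be approximated by $K$ steps with squared error below order $K^{-2}$. That fact says nothing when a perfect model with fewer than $K$ cuts exists.

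For general sparse regression, Foster, Karloff and Thaler [8] prove hardness even when both sparsity and accuracy are relaxed. Lin, Mirrokni and Woodruff [14] relate the necessary loss of sparsity to the condition number, under a small-set expansion hypothesis. Khot and Moshkovitz [12] prove hardness for approximate real equations in three unknowns. To our knowledge, no earlier result determines the trade-off between cuts and accuracy, or the approximability of the number of points, for a fixed number of ordered variables.

Our reductions start from Smooth Label Cover and use the decoding argument of [10, 4]. We also borrow dithered rounding [17], Hyers' doubling argument for nearly additive functions [11], and the symmetry argument behind correlation bounds for partial sums [7]. The coupled rounding of Section 3.4 is in the spirit of Lovász's rounding for partite hypergraphs [16]. The partition argument of Section 4.3 is reminiscent of [2].

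## 3 Learning Scoring Systems

### 3.1 Preliminaries

The data are $\{X_i,Y_i\}_{i=1}^N$ with $X_i\in\mathbb R^p$. Repeated observations are allowed. We write $[m]=\{1,\dots,m\}$.

**Definition 1. (Scoring model).** A scoring model $\theta=(f_1,\dots,f_p)$ consists of $p$ step functions on $\mathbb R$, and its score is $F(x)=\sum_jf_j(x_j)$. A *cut* is a jump of some $f_j$. The number of cuts is $k(\theta)$, and $\|\theta\|_{fused}$ is the sum of the absolute sizes of the jumps. The model is *monotone* if every $f_j$ is nondecreasing. It is *integer* if every $f_j$ is integer-valued, and then $\|\theta\|_{fused}$ is its number of *points*.

An integer model with $V$ points has at most $V$ cuts. The risk is
$$R(\theta)=\frac1N\sum_{i=1}^N\ell(F(X_i),Y_i),$$
where $\ell$ is convex in the score, with a $\beta$-Lipschitz derivative. The squared loss has $\beta=2$ and the logistic loss has $\beta=1/4$.

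In this section, inner products and norms of functions are averages over the sample. The *mass* of a set is the fraction of the observations that it contains. The *gradient* of a model is the vector of derivatives $\ell'(F(X_i),Y_i)$.

For $h>0$ and $U$ uniform on $[0,1)$, dithered rounding is
$$\mathrm{rd}_U(a)=h\big(\lfloor a/h+U\rfloor-U+\tfrac12\big).$$
The error $\mathrm{rd}_U(a)-a$ has mean zero and variance $h^2/12$. The difference $|\mathrm{rd}_U(a)-\mathrm{rd}_U(b)|$ is a multiple of $h$, has mean $|a-b|$, and is less than $|a-b|+h$.

### 3.2 Problem Statement

In the *continuous problem* we are given $K$ and $V$. We must return a model with at most $K$ cuts whose risk is close to that of every competitor with fused norm at most $V$. Our algorithm competes with all such models. Our lower bound uses only monotone competitors with at most $K/r$ cuts.

In the *discrete problem* the labels are $\pm1$. A model is *consistent* if $F\ge1$ on the positive observations and $F\le0$ on the negative ones. Any other decision threshold can be absorbed into $f_1$. We seek a consistent integer model with the fewest points.

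### 3.3 Continuous Scoring Models

Dithering controls the number of cuts only on average. The first lemma turns this into a strict budget.

**Lemma 2.** *Let $s$ be a function of variable $j$ with total variation $V_j$. Let $g\in\mathbb R^N$, $h>0$, and let $M\ge1$ be an integer. Some function $t$ of variable $j$ with at most $V_j/h+2M+2$ cuts satisfies*
$$\varphi(t):=\langle g,t-s\rangle+\frac\beta2\|t-s\|^2\le\Big(1+\frac4M\Big)\frac{\beta h^2}{24}.$$

*Proof.* For $i=1,\dots,M-1$, mark the observed value at which the cumulative mass first reaches $i/M$. The marked values and the runs of unmarked values form at most $2M-1$ pieces. Each run has mass at most $1/M$. Write $\varphi=\sum_I\varphi_I$, with one term per piece.

Let $S_I\subset\mathbb R^2$ be the set of pairs
$$\big(h^{-1}\cdot\text{variation of }\mathrm{rd}_U(s)\text{ on }I,\ \ \varphi_I(\mathrm{rd}_U(s))\big),\qquad U\in[0,1).$$
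The first coordinate bounds the number of cuts inside $I$. The means of these pairs add up to a point $(a,\beta h^2/24)$ with $a\le V_j/h$. By the Shapley–Folkman lemma in the plane [21], this point is a sum $\sum_Ix_I$ with $x_I\in\mathrm{conv}\,S_I$ for every $I$, and $x_I\in S_I$ for all but two pieces.

Where $x_I\in S_I$, use the corresponding rounding. On an exceptional piece, let $\bar t$ be the corresponding convex combination of roundings. By convexity, its variation divided by $h$ and its cost $\varphi_I(\bar t)$ are bounded by the two coordinates of $x_I$.

If this piece is a single value, use $\bar t$. Otherwise write $\bar t$ as a difference of two nondecreasing functions whose variations add up to that of $\bar t$, and dither them independently. The number of cuts always stays within 2 of the first coordinate of $x_I$, or below it. The expected cost rises by at most $\frac\beta2\cdot\frac{h^2}6\cdot\frac1M$.

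The exceptional pieces thus add at most 4 cuts and $\beta h^2/(6M)$ to the cost. The boundaries between pieces add at most $2M-2$ cuts. □

**Algorithm 1. One sweep of optimal binning**

1. Input: a budget $K\ge16p$ and a model $s=(s_1,\dots,s_p)$ with variations $V_j$, where $\sum_jV_j\le V$.
2. Set $M=\lceil\sqrt{K/p}\rceil$ and $h=V/(K-2p(M+1))$. Let $g$ be the gradient of $s$.
3. For $j=1,\dots,p$: let $f_j$ minimize $\langle g,t-s_j\rangle+\frac\beta2\|t-s_j\|^2$ over functions $t$ of variable $j$ with at most $V_j/h+2M+2$ cuts, and then replace $g$ by $g+\beta(f_j-s_j)$.
4. Output $\theta=(f_1,\dots,f_p)$.

**Theorem 3.** *Algorithm 1 runs in polynomial time, and its output has at most $K$ cuts and satisfies*
$$R(\theta)\le R(s)+\Big(1+O\big(\sqrt{p/K}\big)\Big)\frac{\beta pV^2}{24K^2}.\tag{3.1}$$

*Proof.* Each minimization is a univariate least squares segmentation, which dynamic programming solves [3]. The budgets add up to at most $K$. Put $e=\sum_j(f_j-s_j)$, and let $g_0$ be the initial gradient. The $p$ minima add up to $\langle g_0,e\rangle+\frac\beta2\|e\|^2$, which is at least $R(\theta)-R(s)$ by smoothness. Lemma 2 bounds each minimum. □

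We take for $s$ a minimizer of $R$ subject to $\|s\|_{fused}\le V$. This is a convex program. For the squared and logistic losses it can be solved to accuracy $\eta$ in time polynomial in the input size and $\log(1/\eta)$.

We now compare (3.1) with the splitting phase of FCB. At each iteration, FCB splits the bin, at the position, where the inner product of the gradient with the indicator of a new bin is largest in absolute value. It then minimizes $R$ over all weights. As in [20], we assume that these minima are attained.

**Proposition 4.** *After $T$ splits and no merges, FCB satisfies, for every model $\hat\theta$,*
$$R(\theta_T)\le R(\hat\theta)+\frac{4\beta p\|\hat\theta\|_{fused}^2}{T^2}.$$

*Proof.* Let $V=\|\hat\theta\|_{fused}$ and $\Delta_t=R(\theta_t)-R(\hat\theta)$, and assume $\Delta_T>0$. The gradient $g_t$ is orthogonal to every current bin. The selected split therefore has value $\gamma_t=\max_{j,x}|\langle g_t,1_{\{X_{\cdot j}\le x\}}\rangle|$ on both new bins, up to sign. Convexity gives $\Delta_t\le\gamma_tV$.

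Let $a_t$ be the mass of the lighter new bin. Changing its weight alone can lower the risk by $\gamma_t^2/(2\beta a_t)$. As in [13, Lemma 3.5], it follows that
$$\frac1{\Delta_{t+1}}-\frac1{\Delta_t}\ge\frac1{2\beta V^2a_t}.$$

On one variable, the cuts with $a_t\ge a$ divide the axis into intervals of mass at least $a$. Indeed, each interval contains a bin created by its most recent endpoint. So at most $p/a$ iterations have $a_t\ge a$, and the $i$-th largest $a_t$ is at most $p/i$. Hence $\sum_t1/a_t\ge T^2/(2p)$, which gives the bound. □

Since $4/100<1/24$, FCB meets the guarantee (3.1) after $10K$ splits.

### 3.4 Discrete Scoring Systems

**Theorem 5.** *Let $p\ge2$. If a consistent model of fused norm $V$ exists, then a consistent integer model with at most $(p-1)V$ points can be found in polynomial time. In particular, the discrete problem can be solved exactly for $p=2$.*

*Proof.* Find a consistent real model $s$ of least fused norm by linear programming. For $U$ uniform on $[0,1)$, put $U_1=\dots=U_{p-1}=U$ and $U_p=1-(p-1)U$. Set
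$$f_j=\lfloor(p-1)s_j+U_j\rfloor.$$
Each $U_j$ is uniform modulo 1, so the expected number of points is $(p-1)\|s\|_{fused}$.

Almost surely, at every observation, the floors lose a total strictly between $0$ and $p$. Before rounding, a negative observation has score at most $1$ and a positive one has score at least $p$. After rounding, their scores are therefore at most $0$ and at least $1$. The model is constant in $U$ on each of polynomially many open intervals, and we try them all. □

## 4 Limits of Efficient Learning

Both lower bounds encode a labelling problem in the weights of the bins. In this section $\langle\cdot,\cdot\rangle$ is the ordinary inner product on $\mathbb R^m$. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_S$ for the indicator of $S$, $\mathbf 1_i$ for a unit vector, and $c(S)=\sum_{i\in S}c_i$.

### 4.1 Relation to Label Cover

A Smooth Label Cover instance is a regular graph $(\mathcal V,\mathcal E)$ with two maps $\pi,\pi':[m]\to[m']$ for each edge $vv'$, one for each endpoint. A labelling $A:\mathcal V\to[m]$ satisfies the edge if $\pi(A(v))=\pi'(A(v'))$.

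**Theorem 6. ([10], as stated in Theorem 2.1 of [4]).** *For all $\zeta,\gamma>0$ there are $m,m'$, and an integer $\nu$ depending only on $\zeta$, for which it is NP-hard to distinguish Yes instances, where some labelling satisfies every edge, from No instances, where every labelling satisfies less than a fraction $\zeta$. The instances have three properties.*

1. *Two distinct labels of a vertex have the same image on at most a fraction $\gamma$ of its edges.*
2. *Every preimage under every map has at most $\nu$ elements.*
3. *Every set of a fraction $\delta$ of the vertices contains at least a fraction $\delta^2/2$ of the edges.*

**Definition 7. (Decodable vectors).** Fix $\tau,\Lambda>0$. A vector $c\in\mathbb R^m$ is *decodable* if
$$\|c\|_\infty\ge\tau\qquad\text{and}\qquad\sum_i\min(1,c_i^2/\tau^2)\le\Lambda.$$
Vectors $c_v,c_{v'}$ *agree* on the edge $vv'$ if $|c_v(\pi^{-1}z)-c_{v'}(\pi'^{-1}z)|\le\tau/4$ for every $z\in[m']$.

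The next lemma adapts the decoding in [4].

**Lemma 8.** *For all $\tau,\Lambda,\delta>0$ there are $\zeta,\gamma$ with the following property. In a No instance, if vectors $(c_v)$ agree on all but a fraction $\delta^2/8$ of the edges, then less than a fraction $\delta$ of them are decodable.*

*Proof.* Take $\zeta=\delta^2/(1024\Lambda^2)$ and $\gamma=\delta^2/(8(16\nu^2\Lambda)^2)$. For decodable $c_v$, let $A_v$ and $B_v$ be the sets of coordinates of absolute value at least $\tau/4$ and $\tau/(4\nu)$, respectively. Then $|A_v|\le16\Lambda$ and $|B_v|\le16\nu^2\Lambda$.

By property 1, at most a fraction $\delta^2/8$ of the edges have a decodable endpoint $v$ whose map is not injective on $B_v$. Suppose that the conclusion fails. By property 3, at least a fraction $\delta^2/4$ of the edges then have decodable, agreeing endpoints, with both maps injective on these sets.

On such an edge, choose $i$ with $|c_v(i)|\ge\tau$ and put $z=\pi(i)$. Then $|c_v(\pi^{-1}z)|\ge3\tau/4$, so $|c_{v'}(\pi'^{-1}z)|\ge\tau/2$. Coordinates outside $B_{v'}$ contribute at most $\tau/4$ to this sum, and at most one coordinate of $B_{v'}$ occurs in it. Hence $\pi'^{-1}z$ meets $A_{v'}$.

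Choosing the labels uniformly from the sets $A_v$ thus satisfies an expected fraction at least $\frac{\delta^2}4(16\Lambda)^{-2}=\zeta$ of the edges. This is a contradiction. □

**Cells.** In our samples, each variable ranges over a finite ordered list of *cells*, and its numerical value is the rank of the cell. A cell belongs to a vertex $v$ and carries a vector $u\in\mathbb Z^m$. Under a labelling $A$, its *intended weight* is the coordinate $u(A(v))$. Every variable has an *anchor* cell $[u]_v$ for each vertex $v$ and each $u$ in a box specified later.

When $v$ is understood we omit it. We write $(j{:}C,\ l{:}C')$ for the input whose variables $j,l$ lie in the cells $C,C'$ and whose other variables lie in $[0]_v$. The input with all variables in $[0]_v$ is $\varnothing$. For a model $\theta$ and a large integer $D$, define
$$g_v(u)=f_1([u]_v)-f_1([0]_v),\qquad c_v(i)=g_v(D\mathbf 1_i)/D.$$

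Three identities hold for every model. The first measures additivity:
$$\begin{aligned}g(u+u')-g(u)-g(u')={}&F(1{:}[u+u'],\,2{:}[-u],\,3{:}[-u'])+F(\varnothing)\\&-F(1{:}[u],\,2{:}[-u])-F(1{:}[u'],\,3{:}[-u']).\end{aligned}\tag{4.1}$$
The second links a cell $C$ of variable $j$, carrying $u$, to the anchors. With $l$ the least element of $\{2,3\}\setminus\{j\}$,
$$f_j(C)-f_j([0])-g(u)=F(j{:}C,\,l{:}[-u])-F(1{:}[u],\,l{:}[-u]).\tag{4.2}$$
The third compares the ends of an edge $vv'$. With $u=D\mathbf 1_{\pi^{-1}z}$ and $u'=D\mathbf 1_{\pi'^{-1}z}$,
$$\begin{aligned}g_v(u)-g_{v'}(u')={}&F(1{:}[u]_v,\,2{:}[-u]_v)-F(1{:}[u']_{v'},\,2{:}[-u]_v)\\&-F(\varnothing)+F(1{:}[0]_{v'}).\end{aligned}\tag{4.3}$$
Under a satisfying labelling, every input on the right of (4.1)–(4.3) has intended score zero.

### 4.2 Continuous Scoring Models

Fix $r>0$, and put
$$\lambda=\frac1{6r^3},\qquad\Phi=\min_{\rho>0}\Big(\frac1{12\rho^2}+\lambda\rho\Big)=\frac1{4r^2}.$$
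Thus $\Phi$ is the cost of approximating a line of slope one with $\rho$ cuts per unit length, at price $\lambda$ per cut. The best choice is $\rho=r$.

A *walk* with parameter $Q$ is a sequence $0\le w_1\le\dots\le w_n$ in $\mathbb Z^m$, ordered coordinatewise, such that $w_s+w_{n+1-s}=(n/Q)\mathbf 1$. Each coordinate rises by at most $n/Q$. For $c\in\mathbb R^m$, let
$$\Gamma(c)=\min_{t\in\mathbb R^n}\frac1n\Big(\sum_s(t_s-\langle c,w_s\rangle)^2+\lambda Q\,k(t)\Big),$$
where $k(t)$ counts the changes of value in $t$. We construct a walk along which only decodable vectors can be noticeably cheaper than the line.

**Lemma 9.** *For every rational $\delta\in(0,1/4)$ there are $Q,\tau,\Lambda$, depending only on $r$ and $\delta$, such that for every $m$ some walk has the following property. Each $c$ with $|c([m])-1|\le\tau^2$ and $\Gamma(c)<(1-3\delta)\Phi$ is decodable.*

*Proof.* Choose an even $Q$ with $\delta\lambda Q\ge8\Phi$ and $Q^{-2}\le\delta\Phi/2$. For a large integer $M$, set
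$$q=QM,\qquad\tau=\frac4M\sqrt{\Phi/\delta},\qquad\Lambda=4q.$$

A *staircase* of height $H\in\{1,M\}$ and phase $x\in\{0,\dots,QH-1\}^m$ is the sequence of $q$ vectors with coordinates
$$H\Big\lfloor\frac{s+x_i}{QH}\Big\rfloor,\qquad s=0,\dots,q-1.$$
Its entries lie in $[0,M]$. Make a list of staircases in which a fraction $\delta$ have height $M$, and all phases of a given height are equally frequent. Concatenate them, raising the $a$-th by $(a-1)M\mathbf 1$. This is the first half of the walk, and the required symmetry defines the second half.

Let $\Gamma_H$ be the analogue of $\Gamma(c)$ for one staircase of height $H$, averaged over its phase. Raising or reflecting a staircase does not change its cost. Hence $\Gamma(c)\ge(1-\delta)\Gamma_1+\delta\Gamma_M$.

*Height $M$.* Pair the positions $2a$ and $2a+1$. The difference within a pair is $M\xi$, where the $\xi_i$ are independent Bernoulli variables of mean $1/q$. Put $X=\langle c,\xi\rangle$. A pair either contains a cut or has squared error at least $M^2X^2/2$. Therefore
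$$\Phi>\delta\Gamma_M\ge\frac\delta2\,\mathbb E\min\Big(\frac{M^2X^2}2,\lambda Q\Big)\ge4\Phi\,\mathbb E\min\Big(\frac{X^2}{\tau^2},1\Big).$$
For $0\le\omega\le2/\tau$ we have $1-\cos\omega X\le2\min(X^2/\tau^2,1)$, so $\mathbb E\cos\omega X\ge1/2$. It follows that
$$\frac14\le|\mathbb Ee^{\mathrm i\omega X}|^2=\prod_i\Big(1-\frac2q\Big(1-\frac1q\Big)(1-\cos\omega c_i)\Big)\le\exp\Big(-\frac1q\sum_i(1-\cos\omega c_i)\Big).$$
Thus $\sum_i(1-\cos\omega c_i)\le2q$. Average over $\omega\in[0,2/\tau]$ and use $1-\frac{\sin2y}{2y}\ge\frac12\min(1,y^2)$. This gives $\sum_i\min(1,c_i^2/\tau^2)\le\Lambda$.

*Height $1$.* It remains to exclude $\|c\|_\infty<\tau$. In that case $\|c\|_2^2\le4q\tau^2$. At position $s$, the coordinates of the staircase are independent, with mean $s/Q$ and variance at most $1/4$. So their inner product with $c$ differs from $s/Q$, in root mean square over $s$ and $x$, by at most
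$$\eta=M\tau^2+\tau\sqrt q.$$
This tends to zero as $M$ grows, uniformly in $m$.

Take an optimal $t$ for each phase. Let $A^2$ be the mean squared error and $\kappa$ the mean number of cuts, and put $\rho=(\kappa+1)/M$. A constant fitted to $a$ consecutive values of $s/Q$ has total squared error at least $(a^3-a)/(12Q^2)$. By convexity, first over the runs of $t$ and then over the phases,
$$\frac1{12\rho^2}-\frac1{12Q^2}\le(A+\eta)^2\le\frac{A^2}{1-\delta}+\frac{\eta^2}\delta.$$
Consequently, for $M$ large in terms of $r$ and $\delta$,
$$\Gamma_1=A^2+\lambda\rho-\frac\lambda M\ge(1-\delta)\Phi-\frac1{Q^2}-\frac{\eta^2}\delta-\frac\lambda M\ge(1-2\delta)\Phi.$$
Then $\Gamma(c)\ge(1-3\delta)\Phi$, contrary to the assumption. □

**Theorem 10.** *Fix $p\ge3$, $r>0$ and $\varepsilon\in(0,1)$, and use the squared loss. Given a sample with integer labels and an integer $V$, it is NP-hard to distinguish the following cases.*

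- *Yes: a monotone integer model with at most $V$ points has risk zero.*
- *No: every model with at most $rV$ cuts, whatever its real weights, has risk at least $(1-\varepsilon)\,p/(12r^2)$.*

*In the hard samples, each distinct observation has frequency $\Omega(1/V)$.*

*Proof.* Take a positive rational $\delta\le\varepsilon/22$. Lemma 9 gives $Q,\tau,\Lambda$, and Lemma 8 then gives $\zeta,\gamma$. Theorem 6 gives $m$, and Lemma 9 gives a walk of length $n$. We shall choose, in this order, a constant $T$, a constant power of two $D$, and a constant multiple $J$ of $|\mathcal E|$. Put $B=2Tn/Q$.

**Step 1: the cells.** The anchors are the cells $[u]_v$ with $\|u\|_\infty\le DB$. For each vertex, each variable also has the *main cells*
$$(s_1,\dots,s_{2T-1},a,s_{2T}),\qquad s_i\in[n],\quad a\in[J].$$
Such a cell carries $\sum_iw_{s_i}\in\{0,\dots,B\}^m$. A *chain* consists of $n$ main cells that differ only in the last entry. The index $a$ provides $J$ copies of each chain.

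List the cells vertex by vertex, with the anchors first and then the main cells in lexicographic order. Each variable has $n_0=|\mathcal V|Jn^{2T}$ main cells.

Give each cell an integer *offset*, starting from zero. From one cell to the next, the offset increases by $0$ inside a chain, by $n/Q$ between consecutive copies of a chain, and by $2DB$ otherwise.

**Step 2: the observations.** We describe a distribution on inputs with *base labels*. The actual label is the base label plus the offsets of the $p$ cells.

With probability $1-\delta$, draw a *main observation*. Choose $v$, $a$ and tuples $b_1,\dots,b_p\in[n]^T$ uniformly and independently, and put $b_{p+1}=b_1$. The cell $C_j$ of variable $j$ has vertex $v$ and copy index $a$. Its other entries are those of $b_j$ together with the mirror images $n+1-s$ of those of $b_{j+1}$. They are placed in a uniformly random order, independently for each $j$. Each $C_j$ is then a uniform main cell. The $p$ vectors add up to $(pTn/Q)\mathbf 1$, and the base label is $pTn/Q$.

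Otherwise, choose one of five families of identities, each with total probability $\delta/5$.

1. Identity (4.2), for a uniform variable and a uniform main cell.
2. Identity (4.1) with $u=u'=2^iu_0$. Here $v$ and $u_0$ are the vertex and vector of a uniform main cell. The level $i\in\{0,\dots,\log_2D-1\}$ is independent, with probability $2^{-i-1}$, the remaining probability going to the last level.
3. Identity (4.1) with $(u,u')=(Du_0,D\mathbf 1_i)$. The vertex is uniform, and $(u_0,i)$ is uniform subject to $u_0,u_0+\mathbf 1_i\in\{0,\dots,B\}^m$.
4. The identity $g_v(D\mathbf 1)-D=\big(F(1{:}[D\mathbf 1])-D\big)-F(\varnothing)$, for a uniform vertex.
5. Identity (4.3), for a uniform edge and a uniform $z$.

Output one of the inputs on the right side of the identity, chosen uniformly. Its base label is zero, except that $(1{:}[D\mathbf 1])$ in family 4 has base label $D$.

All probabilities have a common denominator of size $O(|\mathcal V|J)$. Repeating observations therefore gives a sample of polynomial size with exactly this distribution.

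**Step 3: Yes instances.** Give each cell its intended weight plus its offset. This model fits every observation, and the offsets make it monotone. Each variable rises by at most $n_0/Q+O(|\mathcal V|)$, where the constant does not depend on $J$. Choose $J$ so that
$$V=(1+\delta)\,p\,n_0/Q$$
is an integer and bounds the number of points. Since $V=\Theta(|\mathcal V|J)$, the claim on frequencies also holds.

**Step 4: a good model is nearly linear.** From now on, take a No instance and a model with $k(\theta)\le rV$. We may assume $R(\theta)\le p\Phi$. Subtract the offsets from its weights. The residuals are now measured against the base labels, and the cuts inside chains are unchanged. Below, $\|\cdot\|$ denotes root mean square.

The left side of each identity is a signed sum of at most four residuals. Over a subfamily chosen with probability $\varpi$, its mean square is therefore at most $16p\Phi/\varpi$. Put $C_0^2=80p^2\Phi/\delta$. For a uniform main cell $C$, with vertex $v$ and vector $u$, families 1 and 2 give
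$$\|f_j(C)-f_j([0]_v)-g_v(u)\|\le C_0,$$
$$\Big\|g_v(u)-\frac{g_v(Du)}D\Big\|\le\sum_i2^{-i-1}\|g_v(2^{i+1}u)-2g_v(2^iu)\|\le C_0\sum_{i\ge0}2^{-(i+1)/2}\le3C_0.$$

For $u\in\{0,\dots,B\}^m$, the difference $g_v(Du)-D\langle c_v,u\rangle$ is a sum of at most $mB$ left sides from family 3. Hence $g_v(Du)/D-\langle c_v,u\rangle$ has root mean square $O(1/D)$, with a constant independent of $D$ and $J$. By families 4 and 5, the same is true of $c_v([m])-1$ and of the differences in Definition 7. The graph is regular, so averages over endpoints of edges are averages over vertices.

Define
$$e_j(C)=f_j(C)-f_j([0]_v)-\langle c_v,u\rangle.$$
For large $D$ we obtain
$$\|e_j\|\le C_1:=4C_0+1,\tag{4.4}$$
and $C_1$ depends only on $p,r,\delta$.

For large $D$, Markov's inequality also gives $|c_v([m])-1|\le\tau^2$ at all but a fraction $\delta$ of the vertices, and agreement on all but a fraction $\delta^2/8$ of the edges. Lemmas 8 and 9 then yield
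$$\mathbb E_v\Gamma(c_v)\ge(1-2\delta)(1-3\delta)\Phi\ge(1-5\delta)\Phi.\tag{4.5}$$

**Step 5: the errors of different variables cannot cancel.** Let $d_j$ be $e_j$ minus its mean over the chain. Then $\|d_j\|\le C_1$ and $\mathbb E\,d_je_j=\|d_j\|^2$. We claim that for a main observation, any $l\ne j$, and any function $\psi$ of main cells,
$$|\mathbb E\,d_j(C_j)\psi(C_l)|\le\frac{\|d_j\|\,\|\psi\|}{\sqrt{T+1}}.\tag{4.6}$$

Condition on $v$, $a$, the ordering used for variable $j$, and the entries $s_1,\dots,s_{2T-1}$ of $C_j$. The last entry of $C_j$ comes from one entry of $b_j$ or $b_{j+1}$, which is still uniform. The value $d_j(C_j)$ is a function of that entry with mean zero. If $C_l$ does not use the entry, the conditional expectation in (4.6) vanishes.

Otherwise, $C_l$ also uses a whole tuple that $C_j$ does not use, because $p\ge3$. So $C_l$ has $T+1$ unfixed entries $z_0,\dots,z_T$, which are independent and uniform, and $d_j(C_j)=\phi(z_0)$ with $\mathbb E\phi=0$. The average $\bar\psi$ of $\psi(C_l)$ over the ordering for variable $l$ is symmetric in these entries. Hence
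$$|\mathbb E\,\phi(z_0)\bar\psi|=\Big|\mathbb E\Big[\bar\psi\cdot\frac1{T+1}\sum_{i=0}^T\phi(z_i)\Big]\Big|\le\frac{\|\phi\|\,\|\bar\psi\|}{\sqrt{T+1}}.$$
Averaging over the conditioning, with the Cauchy–Schwarz inequality, proves (4.6).

The residual $Z$ of a main observation equals $\sum_je_j(C_j)$ plus a function of $v$. The sum $S=\sum_jd_j(C_j)$ is orthogonal to functions of $v$. By (4.4) and (4.6),
$$\mathbb EZ^2\ge2\,\mathbb EZS-\mathbb ES^2\ge\sum_j\|d_j\|^2-\frac{3p^2C_1^2}{\sqrt{T+1}}.$$
Choose $T$ so that the last term is at most $\delta p\Phi$. This choice depends only on $p,r,\delta$, so it can precede that of $D$.

**Step 6: counting the cuts.** Along a chain, $d_j$ equals $f_j-\langle c_v,w_s\rangle$ up to a constant. Let $k_j$ be the number of cuts of variable $j$ inside chains. The definition of $\Gamma$, averaged over chains, gives
$$\|d_j\|^2+\lambda Qk_j/n_0\ge\mathbb E_v\Gamma(c_v).$$
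Moreover,
$$\sum_j\lambda Qk_j/n_0\le\lambda QrV/n_0=\tfrac23(1+\delta)p\Phi.$$
Together with (4.5) and Step 5, these give $\mathbb EZ^2\ge(\frac13-7\delta)p\Phi$. Therefore
$$R(\theta)\ge(1-\delta)\,\mathbb EZ^2\ge(1-22\delta)\frac p{12r^2}.\qquad\square$$

**Corollary 11.** *Fix $p\ge3$, $r\ge1$ and $\varepsilon\in(0,1)$, and use the squared or the logistic loss. Unless P = NP, no polynomial-time algorithm, given a sample, $K$ and $V$, always returns a model with at most $K$ cuts such that*
$$R(\theta)\le R(\hat\theta)+(1-\varepsilon)\frac{\beta pV^2}{24K^2}$$
*for every monotone $\hat\theta$ with $\|\hat\theta\|_{fused}\le V$ and $k(\hat\theta)\le K/r$.*

*Proof.* Increasing $r$ only strengthens the claim, so let $r$ be an integer. For the squared loss, apply Theorem 10 with $\varepsilon/2$ and take $K=rV$. The logistic loss is treated in the Appendix. □

This also completes the first row of Table 1. For $p\ge3$, Theorem 3 matches Theorem 10 when $V$ is large, and for bounded $V$ one can enumerate all sets of at most $V$ cuts.

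For $p=2$, find an exact real fit $(s_1,s_2)$ of least fused norm by linear programming. The model $(\lfloor s_1+U\rfloor,\lceil s_2-U\rceil)$ has the same scores, since those scores are integers. It has at most $V$ points on average over $U$, and there are only polynomially many such models to try.

### 4.3 Discrete Scoring Systems

**Theorem 12.** *For every fixed $p\ge3$, it is NP-hard to approximate the least number of points of a consistent integer model within any constant factor smaller than $p-1$.*

*Proof.* Fix $\varepsilon\in(0,1)$. Apply Lemma 8 with $\tau=\varepsilon/(4p)$, $\Lambda=p/\tau$ and $\delta=1/2$. Let $D$ be a large even constant, and use the anchors with $\|u\|_\infty\le2D$. Append $J+1$ *ruler* cells to variable 1, carrying $0$ and $D\mathbf 1$ alternately. Their intended weights do not depend on the labelling, so we regard them as belonging to every vertex.

For each edge, consider all inputs whose cells belong to its endpoints. Include such an input as a positive observation if its intended score is at least 1 for every pair of labels satisfying the edge. Include it as a negative observation if its intended score is at most 0 for every such pair. The sample has polynomial size.

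In a Yes instance, the intended weights are consistent and have $JD+O(|\mathcal V|)$ points. This is at most $(1+\varepsilon)JD$ when $J$ is a large multiple of $|\mathcal V|$.

Now take a No instance, and suppose that a consistent integer model has at most $(p-1-\varepsilon)JD$ points. Then two adjacent ruler cells $C_0$ and $C_D$, carrying $0$ and $D\mathbf 1$, satisfy
$$f_1(C_D)-f_1(C_0)\le(p-1-\varepsilon)D.\tag{4.7}$$

*The model is nearly linear.* Fix $v$, and put $C_t=[t\mathbf 1]_v$ for even $t$ with $0<t<D$. By (4.7), some even $t<D$ has $f_1(C_{t+2})-f_1(C_t)\le2p$. For $\|u\|_\infty\le D$, put $u'=-u-(t+1)\mathbf 1$. The input $(1{:}C_t,\,2{:}[u+\mathbf 1],\,3{:}[u'])$ is negative, and $(1{:}C_{t+2},\,2{:}[u],\,3{:}[u'])$ is positive. Hence
$$f_2([u+\mathbf 1]_v)-f_2([u]_v)\le2p.\tag{4.8}$$

Consider an input of intended score zero whose second cell is $[u]_v$, with $\|u\|_\infty\le D$. It is negative, and it becomes positive when that cell is replaced by $[u+\mathbf 1]_v$. By (4.8), its score lies in $[-2p,0]$. So the left sides of (4.1)–(4.3) are at most $8p$ in absolute value whenever their vectors lie in $\{0,D\}^m$.

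Let $o(1)$ denote a term that tends to zero as $D$ grows, uniformly over instances. By (4.1) and (4.2), for all $j$ and $S\subseteq[m]$,
$$\frac{f_j([D\mathbf 1_S]_v)-f_j([0]_v)}D=c_v(S)+o(1).\tag{4.9}$$
By (4.3), the vectors $c_v$ agree on every edge once $D$ is large. Applying (4.2) to $C_0$ and $C_D$, and using (4.7), gives $c_v([m])\le p-1-\varepsilon+o(1)$.

The input $(1{:}[D\mathbf 1_i],\,2{:}[\mathbf 1])$ is positive and $\varnothing$ is negative, so (4.8) gives $c_v(i)\ge-2p/D$. Thus, for large $D$,
$$\|c_v\|_1\le p-1-\varepsilon/2.$$
In particular, $\sum_i\min(1,c_v(i)^2/\tau^2)\le\|c_v\|_1/\tau\le\Lambda$.

*Integrality forces a large coordinate.* Suppose that $\|c_v\|_\infty<\tau$. Distribute the labels among $p-1$ sets, always adding the next label to a set with the least sum of $|c_v(i)|$. This gives a partition $S_1,\dots,S_{p-1}$ of $[m]$ with
$$c_v(S_j)\le\frac{\|c_v\|_1}{p-1}+\tau\le1-\frac\varepsilon{4p}.$$

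By (4.9), for large $D$ the integer sequence $f_j([t\mathbf 1_{S_j}])$, $t=0,\dots,D$, rises by less than $D$ in total. So for each $j<p$ there is $t_j<D$ with
$$f_j([(t_j+1)\mathbf 1_{S_j}])\le f_j([t_j\mathbf 1_{S_j}]).$$
Put variable $p$ in the cell $[-\sum_jt_j\mathbf 1_{S_j}]$. With the other variables in the cells $[t_j\mathbf 1_{S_j}]$, the vectors add up to $0$ and the input is negative. With the cells $[(t_j+1)\mathbf 1_{S_j}]$, they add up to $\mathbf 1$ and the input is positive. The second score is no larger than the first, which contradicts consistency.

Every $c_v$ is therefore decodable, contrary to Lemma 8. The gap between the two cases is $(p-1-\varepsilon)/(1+\varepsilon)$, and $\varepsilon$ is arbitrary. □

## 5 Conclusions

For every fixed number of variables $p\ge3$, and assuming P ≠ NP, we have determined two worst-case guarantees for learning bins and weights together. With $K$ cuts, the excess squared or logistic risk is asymptotically $\beta pV^2/(24K^2)$, even against monotone competitors with fewer cuts by any fixed factor. For consistent integer classifiers, the approximation factor for the number of points is $p-1$. Both guarantees are reached by solving a convex problem and discretizing afterwards, and FCB reaches the first within a factor ten in the number of cuts.

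Our hard samples have strongly dependent variables, so they leave room for better guarantees under distributional assumptions. Theorem 10 also keeps the ratio between the two numbers of cuts constant. We do not know whether the same law holds when the competitor has only $K^{\alpha}$ cuts for a small $\alpha>0$.

## Appendix

We prove Corollary 11 for the logistic loss. Take an instance of Theorem 10 with parameter $\varepsilon/2$, and suppose that an algorithm as in the corollary exists. We may assume that $V$ is large. In a Yes instance, the labels lie in an interval of length $V$. If they do not, we answer No. Otherwise we shift them so that $|y|\le V$.

Choose a rational $\kappa>0$ such that the second derivative of the logistic loss is at least $(1-\varepsilon/4)/4$ on $[-3\kappa,3\kappa]$. Put $\alpha=\kappa/V$. Replace each observation $(x,y)$ by $V^2$ copies of $x$ with labels $\pm1$, choosing the fraction of positive labels within $V^{-2}$ of $1/(1+e^{-\alpha y})$. The logit $y^*$ of this fraction satisfies $y^*=\alpha y+o(\alpha)$.

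On these copies, the score $y^*$ minimizes the mean loss. The excess loss of a score $F$ lies between
$$\frac{1-\varepsilon/4}8\min\big((F-y^*)^2,\kappa^2\big)\qquad\text{and}\qquad\frac18(F-y^*)^2.$$

In a Yes instance, multiply the exact model by $\alpha$. The result is monotone, has at most $V$ cuts and fused norm at most $\kappa$, and has mean excess loss $o(\alpha^2)$. Run the algorithm with $K=rV$ and norm bound $\kappa$. Its output $\theta$ has mean excess loss at most
$$\Big((1-\varepsilon)\frac p{96r^2}+o(1)\Big)\alpha^2=O(V^{-2}).$$

Each distinct original observation has frequency $\Omega(1/V)$. Hence $|F-y^*|<\kappa$ at every observation when $V$ is large. The model $\theta/\alpha$ therefore has squared risk at most
$$\frac{1-\varepsilon}{1-\varepsilon/4}\cdot\frac p{12r^2}+o(1)<\Big(1-\frac\varepsilon2\Big)\frac p{12r^2}$$
on the shifted regression sample. In a No instance, no model with at most $rV$ cuts does this well. Checking the output thus decides the NP-hard problem of Theorem 10. □

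## References

[1] M. Z. Alaya, S. Bussy, S. Gaïffas, and A. Guilloux. Binarsity: a penalization for one-hot encoded features. arXiv:1703.08619, 2017.

[2] P. Austrin, V. Guruswami, and J. Håstad. (2+ε)-Sat is NP-hard. *SIAM Journal on Computing*, 2017.

[3] R. Bellman. On the approximation of curves by line segments using dynamic programming. *Communications of the ACM*, 1961.

[4] J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. arXiv:1412.4413, 2014.

[5] Y. Chevaleyre, F. Koriche, and J.-D. Zucker. Rounding methods for discrete linear classification. In *ICML*, 2013.

[6] W. Chi and Ş. İ. Birbil. Learning an interpretable risk scoring system for maximizing decision net benefit. arXiv:2604.04241, 2026.

[7] A. Dembo, A. Kagan, and L. A. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli*, 2001.

[8] D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. In *COLT*, 2015.

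[9] C. Georgantas and J. Richiardi. Gradient boosted risk scores. arXiv:2605.02593, 2026.

[10] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. In *SODA*, 2012.

[11] D. H. Hyers. On the stability of the linear functional equation. *Proceedings of the National Academy of Sciences*, 1941.

[12] S. Khot and D. Moshkovitz. NP-hardness of approximately solving linear equations over reals. *SIAM Journal on Computing*, 2013.

[13] Y. Li and G. Zhang. Sharp convergence rates for Chebyshev greedy algorithm in Sobolev spaces. arXiv:2612.28766, 2026.

[14] H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[15] J. Liu, C. Zhong, B. Li, M. Seltzer, and C. Rudin. FasterRisk: fast and accurate interpretable risk scores. In *NeurIPS*, 2022.

[16] L. Lovász. On minimax theorems of combinatorics. *Matematikai Lapok*, 1975.

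[17] L. Schuchman. Dither signals and their effect on quantization noise. *IEEE Transactions on Communication Technology*, 1964.

[18] S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 2010.

[19] J. W. Siegel and J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. arXiv:2106.15000, 2021.

[20] N. Sokolovska, Y. Chevaleyre, and J.-D. Zucker. A provable algorithm for learning interpretable scoring systems. In *AISTATS*, 2018.

[21] R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 1969.

[22] C. D. Still et al. A probability score for preoperative prediction of type 2 diabetes remission following RYGB surgery. *Lancet Diabetes & Endocrinology*, 2014.

[23] B. Ustun and C. Rudin. Supersparse linear integer models for optimized medical scoring systems. *Machine Learning*, 2016.
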